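# On the rates of convergence that no estimate of the expectation can attain infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{m_n\}$ be estimates of an expectation $m$ based on an i.i.d. sample. Antos proved that if $1\le p\le 2$ and $a_n=o(n^{-(p-1)/p})$, then some distribution on the integers with finite $p^{th}$ absolute moment gives $\mathbf P\{|m_n-m|>a_n\}>1/2-\epsilon$ for infinitely many $n$. We determine all positive sequences $\{a_n\}$ for which, whatever the estimates, such a distribution gives

$$\lim_{n\to\infty}\frac{|m_n-m|}{a_n}=\infty\quad\text{a.s.}$$

The necessary and sufficient condition is $\sum a_n<\infty$ for $p=1$,

$$\sum_k\Big(\sum_{2^k\le n<2^{k+1}}n^{\frac{p-1}{p}}a_n\Big)^{\frac p{p+1}}<\infty$$

for $1<p<2$, and $\sum\sqrt n\,a_n<\infty$ for $p\ge2$. The theorems of Antos follow, with probability one in place of $1/2-\epsilon$ and at sample sizes that do not depend on the estimates. For nonincreasing $\{a_n\}$ we also find the exact conditions for divergence in probability and for $\mathbf E\{|m_n-m|\}/a_n\to\infty$. For every $p>1$ the three conditions are different.

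## 1 Introduction

Let $X,X_1,X_2,\ldots$ be i.i.d. real random variables with distribution $\mu$ and finite expectation $m$. An estimate $m_n$ is a measurable real function of $D_n=(X_1,\ldots,X_n)$. For $p\ge1$, let $\mathcal D^p$ be the class of distributions on the real line with $\mathbf E\{|X|^p\}<\infty$, and put

$$\alpha=\min\Big(\frac{p-1}p,\frac12\Big).$$

On $\mathcal D^p$ the sample average has expected error $O(n^{-\alpha})$ (von Bahr and Esseen [3]). Antos [1, Theorems 1 and 3] proved a converse for $1\le p\le2$: given $\{m_n\}$ and positive $a_n=o(n^{-\alpha})$, there is a $\mu\in\mathcal D^p$ on the integers such that, for every $\epsilon>0$,

$$\mathbf P\{|m_n-m|>a_n\}>\tfrac12-\epsilon\quad\text{infinitely often.}\tag{1}$$

This bound covers only half of the probability, and it does not say at which sample sizes the error is large. Antos also observed that "infinitely often" cannot simply be deleted, because a sequence that ignores the data can come within $2/\sqrt n$ of every $m$ infinitely often. Which lower bounds, then, hold at all large sample sizes, or at all large members of a prescribed set of sample sizes?

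Call a positive sequence $\{a_n\}$ an *almost sure lower rate* for $\mathcal D^p$ if for every $\{m_n\}$ there is a $\mu\in\mathcal D^p$ on the integers such that

$$|m_n-m|/a_n\to\infty\quad\text{a.s.}$$

*Lower rates in probability* are defined in the same way. For a *lower rate in $L_1$* we require $\mathbf E\{|m_n-m|\}/a_n\to\infty$. All three limits are along the full sequence, and each property implies the next.

We characterize the almost sure lower rates for every $p\ge1$, with no regularity assumption on $\{a_n\}$. This covers prescribed sets of sample sizes, since $a_n$ may be set to $2^{-n}$ outside the set. Sparse sets give a stronger form of (1). We then characterize the nonincreasing lower rates in the other two senses. The estimates in our converse results use no external randomization and work on all of $\mathcal D^p$, so the restriction to the integers does not affect the answers.

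Throughout,

$$I_k=\{2^k,\ldots,2^{k+1}-1\},\qquad A_k=\sum_{n\in I_k}a_n .$$

## 2 Slow rate of convergence

We begin with the case where only the expectation is assumed to be finite.

**Theorem 1** *A positive sequence $\{a_n\}$ is a lower rate for $\mathcal D^1$, in any of the three senses, if and only if $\sum_na_n<\infty$. If the series diverges, there is a nonrandom sequence $\{m_n\}$ with $\liminf_n|m_n-m|/a_n=0$ for every real $m$.*

If $\liminf a_n=0$, keep a summable subsequence and replace the other terms by $2^{-n}$. This gives:

**Corollary 1** *Let $a_n>0$ and $\liminf_n a_n=0$. There are $n_1<n_2<\cdots$, depending only on $\{a_n\}$, such that for every $\{m_n\}$ some $\mu\in\mathcal D^1$ on the integers satisfies*

$$|m_{n_i}-m|/a_{n_i}\to\infty\quad\textit{a.s.}\quad\square$$

REMARK. Antos and Kontoyiannis [2] extended the slow-rate theorem of [1] to other additive functionals of discrete distributions. In density estimation, arbitrarily slow rates can be forced at all sample sizes (Birgé [4], Devroye [7]). Theorem 1 shows exactly how much of this remains true for the expectation. $\square$

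As in [1], we randomize over a cube of distributions, but our coordinates are continuous. The first lemma treats one coordinate. It rests on standard information inequalities, and part (c) is Le Cam's two-point argument.

**Lemma 1** *Let $\nu_t$, $0\le t\le1$, be distributions on the integers with a common support, such that each $\nu_t(x)$ is affine in $t$. Assume that their expectations are $m(t)=m(0)+rt$ with $r>0$, and that $\sum_x(\partial_t\nu_t(x))^2/\nu_t(x)\le J\le1$ for all $t$. Then for every estimate $m_n$, $a>0$ and $s,t\in[0,1]$:*

*(a) the total variation distance of the product measures $\nu_s^{(n)}$ and $\nu_t^{(n)}$ is at most $\sqrt{nJ}$;*

*(b) $\int_0^1\mathbf P_t\{|m_n-m(t)|\le a\}\,dt\le 2a(1+\sqrt{nJ})/r$;*

*(c) if $r\le1$, then $\ell(t)=\mathbf E_t\{\min(1,|m_n-m(t)|)\}$ satisfies*

$$\ell(s)+\ell(t)\ge\tfrac12\,r|s-t|\,e^{-nJ(s-t)^2/2}.$$

PROOF. Fisher information is additive, so the Cauchy–Schwarz inequality gives $\sum_x|\partial_t\nu_t^{(n)}(x)|\le\sqrt{nJ}$. Integrating in $t$, we get (a), and also

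$$\sum_x\sup_t\nu_t^{(n)}(x)\le1+\sqrt{nJ}.$$

For each sample $x$, the set $\{t:|m_n(x)-m(t)|\le a\}$ has length at most $2a/r$. This proves (b).

Put $\delta=|s-t|$. The Cauchy–Schwarz inequality, applied to $\int_s^t\partial_v\sqrt{\nu_v(x)}\,dv$, gives $\sum_x(\sqrt{\nu_s}-\sqrt{\nu_t})^2\le J\delta^2/4$. Hence $\sum_x\sqrt{\nu_s\nu_t}\ge1-J\delta^2/8\ge e^{-J\delta^2/4}$, and

$$\sum_x\min(\nu_s^{(n)},\nu_t^{(n)})\ge\frac12\Big(\sum_x\sqrt{\nu_s^{(n)}\nu_t^{(n)}}\Big)^2\ge\frac12e^{-nJ\delta^2/2}.$$

At every sample the two truncated errors add up to at least $r\delta$, so (c) follows. $\square$

From now on, $\{N_k\}$ is one of the two sequences $\{2^k\}$ and $\{2^k/k\}$.

**Lemma 2** *Let the positive numbers $r_k$, $k\ge3$, satisfy one of the following:*

*(i) $\sum r_k<\infty$ and $\sum N_k^{p-1}r_k^p<\infty$;*

*(ii) $r_k=cN_k^{-1/2}$, where $c$ is a sufficiently small absolute constant.*

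*Then there are distributions $\mu_u\in\mathcal D^p$ on the integers, indexed by $u=(u_3,u_4,\ldots)$ with $u_k\in[0,1]$, whose expectations are $m(u)=m(0)+\sum r_ku_k$. They are continuous in total variation with respect to the product topology. As functions of any one coordinate $u_k$, they satisfy the assumptions of Lemma 1 with $r=r_k$ and $J=1/(2N_k)$.*

PROOF. In case (i) we select the atoms as in [1]. Let $l_k$ be the least integer $\ge4N_kr_k$ different from $l_3,\ldots,l_{k-1}$. Then $l_k\le4N_kr_k+k$, and $q_k=r_k/l_k\le1/(4N_k)$. Put mass $q_k(1+u_k)$ at $l_k$, and the remaining mass at $0$. Since $\sum_{k\ge3}1/N_k\le1$, we have $\mu_u(0)\ge1/2$. The information in $u_k$ is therefore at most $q_k+2q_k^2\le1/(2N_k)$. The $p^{th}$ moment is at most $\sum(4N_kr_k+k)^p/N_k<\infty$.

In case (ii) take $c\le1/4$ so small that $\sum r_k\le1/2$, and let $\mu_u$ be the distribution on $\{0,1\}$ with expectation $1/4+\sum r_ku_k$. The information in $u_k$ is at most $16r_k^2/3\le1/(2N_k)$.

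Continuity follows from the summability of $\{q_k\}$ and $\{r_k\}$. $\square$

Let $U=(U_3,U_4,\ldots)$ have independent coordinates, uniform on $[0,1]$.

**Lemma 3** *Consider a family from Lemma 2 with $N_k=2^k$. Assume that a coordinate $k(n)$ is assigned to every large $n$ so that $n\le2^{k(n)+1}$ and $\sum_na_n/r_{k(n)}<\infty$. Then for every $\{m_n\}$ and almost every value $u$ of $U$, we have $|m_n-m(u)|/a_n\to\infty$ a.s. under $\mu_u$.*

PROOF. Condition on all coordinates except $U_{k(n)}$. By Lemma 1(b), for every positive integer $K$,

$$\mathbf E\big\{\mathbf P_U\{|m_n-m(U)|\le Ka_n\}\big\}\le4Ka_n/r_{k(n)}.$$

Thus, for almost every $u$, the series $\sum_n\mathbf P_u\{|m_n-m(u)|\le Ka_n\}$ converges for all $K$. Apply the Borel–Cantelli lemma. $\square$

PROOF OF THEOREM 1. If $\sum a_n<\infty$, choose $3\le k_1<k_2<\cdots$ with $\sum_{n>2^{k_i}}a_n\le4^{-i}$. Let $r_{k_i}=2^{-i}$, and let $r_k=2^{-k}$ for the other $k$. Condition (i) of Lemma 2 holds with $p=1$. Put $k(n)=k_{i+1}$ for $2^{k_i}<n\le2^{k_{i+1}}$. Then $\sum_n a_n/r_{k(n)}\le\sum_i4^{-i}2^{i+1}<\infty$, and Lemma 3 applies.

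If $\sum a_n=\infty$, split the indices into consecutive finite runs such that the sum of $a_n$ over the $i^{th}$ run is at least $2i^2$. In that run let $m_n$ start at $-i$ and increase by $a_n/i$ after index $n$. The intervals $[m_n,m_n+a_n/i]$ cover $[-i,i]$. Hence $\liminf|m_n-m|/a_n=0$ for every $m$, which excludes a lower rate in each of the three senses. $\square$

## 3 Almost sure rate of convergence

For $p>1$ the data locate $m$ at a polynomial rate, so an estimate has a shorter interval to search. Put

$$\gamma=\frac p{p+1}\quad\text{if }1<p<2,\qquad\gamma=1\quad\text{if }p\ge2.$$

**Theorem 2** *Let $p>1$. A positive sequence $\{a_n\}$ is an almost sure lower rate for $\mathcal D^p$ if and only if*

$$\sum_k(2^{\alpha k}A_k)^\gamma<\infty.\tag{2}$$

*If (2) fails, there are estimates $\{m_n\}$ such that $\liminf_n|m_n-m|/a_n=0$ a.s. for every $\mu\in\mathcal D^p$.*

If $\liminf n^\alpha a_n=0$, keep a subsequence with $n_i^\alpha a_{n_i}\le2^{-i}$ and replace the other terms by $2^{-n}$. The new sequence satisfies (2), and we obtain a stronger form of (1):

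**Corollary 2** *Let $p>1$, $a_n>0$ and $\liminf_nn^\alpha a_n=0$. There are $n_1<n_2<\cdots$, depending only on $p$ and $\{a_n\}$, such that for every $\{m_n\}$ some $\mu\in\mathcal D^p$ on the integers satisfies*

$$|m_{n_i}-m|/a_{n_i}\to\infty\quad\textit{a.s.}\quad\square$$

REMARK. For $1<p\le2$ and bounded $p^{th}$ central moment, the worst-case error at confidence $1-\delta$ is of order $(\log(1/\delta)/n)^\alpha$ (Bubeck, Cesa-Bianchi and Lugosi [5], Devroye, Lerasle, Lugosi and Oliveira [8]). Dang, Lee, Song and Valiant [6] construct a hard alternative near any given distribution. In these lower bounds the distribution on which an estimate fails may change with $n$. Here it is fixed. $\square$

For the converse we need two more lemmas. Let $\psi(x)=\min(x^2,|x|)$. Its use for bounding first absolute moments of sums is classical, see Klass [9].

**Lemma 4** *(a) Let $|Y|\le|X|$, and let $\bar Y$ be the average of $M$ independent copies of $Y$. If $s>0$, $H\ge1$ and $M\mathbf E\psi(X/s)\le H$, then $\mathbf E|\bar Y-\mathbf EY|\le3Hs/M$.*

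*(b) Let $1<p<2$ and $\mu\in\mathcal D^p$. If the number of terms of a positive sequence $\{s_k\}$ in $[t,2t]$ is bounded uniformly in $t>0$, then $\sum_ks_k^p\,\mathbf E\psi(X/s_k)<\infty$.*

PROOF. Splitting $Y$ at $|Y|=s$, we get

$$M\,\mathbf E|\bar Y-\mathbf EY|\le\sqrt{M\mathbf E\{Y^2;|Y|\le s\}}+2M\mathbf E\{|Y|;|Y|>s\}\le s\sqrt H+2sH,$$

which proves (a). For (b), comparison with geometric series gives

$$\sum_ks_k^p\psi(x/s_k)=|x|\sum_{s_k\le|x|}s_k^{p-1}+x^2\sum_{s_k>|x|}s_k^{p-2}\le C|x|^p\qquad(x\ne0).\quad\square$$

**Lemma 5** *Let $w_k>0$ for $k$ in a set $W\subset\{3,4,\ldots\}$. There is an $S\subset W$ such that $N_kw_k\ge2N_iw_i$ whenever $i<k$ are in $S$, and $\sum_Ww_k\le5\sum_Sw_k$.*

PROOF. Go through $W$ in increasing order. Keep its first element, and then keep $k$ if $N_kw_k\ge2N_iw_i$, where $i$ is the last element kept. The elements rejected while $i$ is the last one kept have total weight at most

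$$2w_i\sum_{k>i}N_i/N_k\le2w_i\sum_{d\ge1}2^{-d}(1+d/i)\le4w_i.\quad\square$$

PROOF OF THEOREM 2. Let $N_k=2^k$ and $\theta_k=2^{\alpha k}A_k$.

Assume (2). For $p<2$, take $r_k=\theta_k^{1-\gamma}2^{-\alpha k}$. Then $\sum r_k<\infty$ and $N_k^{p-1}r_k^p=A_k/r_k=\theta_k^\gamma$. For $p\ge2$, take $r_k=c2^{-k/2}$, so that $A_k/r_k=\theta_k/c$. In both cases Lemmas 2 and 3 apply, with $k(n)=k$ for $n\in I_k$.

Now assume that (2) fails. Choose $1\le\lambda_k\to\infty$ so slowly that $\vartheta_k=\min(1,\theta_k)/\lambda_k^2$ satisfies $\sum\vartheta_k^\gamma=\infty$. Define

$$f_k=\vartheta_k^\gamma,\quad r_k=\vartheta_k^{1-\gamma}2^{-\alpha k},\quad R_k=\lambda_kr_k,\quad s_k=2^kr_k,\quad h_k=2^k\mathbf E\psi(X/s_k).$$

Only $h_k$ depends on $\mu$.

If $p\ge2$, let $S=\{3,4,\ldots\}$, and note that $h_k\le\mathbf EX^2$. If $p<2$, take $S$ from Lemma 5 with $W=\{3,4,\ldots\}$ and $w_k=f_k$. Then $\sum_Sf_k=\infty$. Since $s_k^p=2^kf_k$, Lemma 4(b) gives $\sum_Sf_kh_k<\infty$. So in both cases, for every $\mu\in\mathcal D^p$ there is an $H\ge1$ with

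$$\sum_{k\in S:\,h_k\le H}f_k=\infty.\tag{3}$$

For $k\in S$, we use only the observations $X_i$ with $2^{k-1}<i\le2^k$. Let $\bar X_k$ be the average of the first half of them. From the second half we extract random bits by von Neumann's method [11]: form $2^{k-3}$ disjoint pairs, and record for each unequal pair which member is larger. If there are at least $k$ unequal pairs, the first $k$ bits are the binary digits of a number $V_k\in\{0,2^{-k},\ldots,1-2^{-k}\}$. Conditionally on this event, $V_k$ is uniform. Otherwise let $V_k=0$. Put

$$Z_k=\bar X_k-2R_k+4R_kV_k,\qquad m_n=Z_k+\frac1{\lambda_k}\sum_{2^k\le i<n}a_i\quad(n\in I_k).$$

For the remaining $n$ let $m_n=0$. As an exception to these rules, put $m_n=X_1$ whenever $X_1=\cdots=X_n$. The exception settles the case of a point mass. For any other $\mu$ it occurs a.s. only finitely often, so we may ignore it.

The intervals $[m_n,m_n+a_n/\lambda_k]$, $n\in I_k$, cover $[Z_k,Z_k+f_kR_k]$, because $A_k/\lambda_k\ge f_kR_k$. Hence on the event

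$$E_k=\{m-f_kR_k\le Z_k\le m\}$$

some $n\in I_k$ has $|m_n-m|\le a_n/\lambda_k$.

Let $k\in S$ be large, with $h_k\le H$. By Lemma 4(a), $\mathbf P\{|\bar X_k-m|>R_k\}\le12H/\lambda_k\le1/2$. Independently of $\bar X_k$, there are at least $k$ unequal pairs with probability at least $1/2$. When $|\bar X_k-m|\le R_k$, the event $E_k$ says that $V_k$ lies in a certain subinterval of $[0,3/4]$ of length $f_k/4$. Therefore

$$\mathbf P\{E_k\}\ge\tfrac14\big(f_k/4-2^{-k}\big).$$

The events $E_k$ are independent. By (3), a.s. infinitely many of them occur. $\square$

## 4 Rate of convergence in probability and in $L_1$

The estimates just constructed are accurate at random sample sizes. To exclude a lower rate in probability or in $L_1$, they would have to be accurate at sample sizes determined by $\mu$ alone. This is harder, and the condition changes.

**Theorem 3** *Let $p>1$, and let $\{a_n\}$ be positive and nonincreasing. Take $N_k=2^k$ for lower rates in probability and $N_k=2^k/k$ for lower rates in $L_1$, and put*

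$$T_j=\sum_{k\in I_j}(N_k^\alpha A_k)^\gamma .$$

*Then $\{a_n\}$ is a lower rate for $\mathcal D^p$ in the respective sense if and only if*

$$\sum_jT_j^{p+1}<\infty\quad(1<p<2),\qquad\lim_{j\to\infty}T_j=0\quad(p\ge2).\tag{4}$$

*If $1<p<2$ and (4) fails, there are estimates such that, for every $\mu\in\mathcal D^p$, the ratio $|m_n-m|/a_n$ tends to zero in the respective sense along a nonrandom subsequence depending on $\mu$.*

Substitution in Theorems 1–3 gives the thresholds on the logarithmic scale.

**Corollary 3** *The sequence given for large $n$ by*

$$a_n=\frac1{n^{1+\alpha}(\log n)^\beta(\log\log n)^\delta}$$

*is a lower rate for $\mathcal D^p$ if and only if $\beta>\beta_0$, or $\beta=\beta_0$ and $\delta>\delta_0$, where $(\beta_0,\delta_0)$ is given by the following table.* $\square$

| | almost surely | in probability | in $L_1$ |
|---|---|---|---|
| $p=1$ | $(1,\,1)$ | $(1,\,1)$ | $(1,\,1)$ |
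| $1<p<2$ | $(1+1/p,\ 1+1/p)$ | $(1+1/p,\ 1/p)$ | $(2/p,\ 1/p)$ |
| $p\ge2$ | $(1,\,1)$ | $(1,\,0)$ | $(1/2,\,0)$ |

REMARK. Monotonicity is used in both directions of Theorem 3. We do not claim that (4) is the criterion without it. $\square$

REMARK. The last step of the sufficiency proof is the one-sided local lemma argument that Peres and Schlag [12] used for lacunary Diophantine approximation. The necessity proof uses medians of averages (Nemirovsky and Yudin [10]). It also recovers a number from its residue and a rough approximation, a device familiar from coding with side information (Wyner and Ziv [13]). $\square$

In both parts of the proof, $\theta_k=N_k^\alpha A_k$.

PROOF OF THEOREM 3, SUFFICIENCY. Adding $n^{-3}$ to $a_n$ preserves monotonicity and increases $\theta_k$ by at most $2^{-3k/2}$, so it preserves (4). We may thus assume $a_n\ge n^{-3}$.

*Step 1: the family.* We apply Lemma 2 with $r_k=b_kN_k^{-\alpha}$. For $p\ge2$, let $b_k=c$. For $p<2$, choose positive $L_j\to\infty$ with $\sum L_j^pT_j^{p+1}<\infty$, and let

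$$b_k=L_jT_j\theta_k^{1-\gamma}+1/k\qquad(k\in I_j).$$

Then $\sum b_k^p<\infty$, because $p(1-\gamma)=\gamma$. The quantity

$$\Lambda_j=\sum_{k\in I_j}\frac{A_k}{r_k}=\sum_{k\in I_j}\frac{\theta_k}{b_k}$$

equals $T_j/c$ for $p\ge2$, and is at most $1/L_j$ for $p<2$. Hence $\Lambda_j\to0$. Put $K_j=\min(j,\Lambda_j^{-1/3})$, so that $K_j\to\infty$ and $K_j^2\Lambda_j\to0$.

In what follows, $j$ is large, $k\in I_j$ and $n\in I_k$. The sequences $\{\theta_k\}$ and $\{b_k\}$ are bounded, $b_k\ge c/k$, and $a_n\le2^{1-k}A_{k-1}$ by monotonicity. So for a constant $C$,

$$a_n/r_k\le Ck2^{-k}.\tag{5}$$

*Step 2: reduction to finitely many coordinates.* Fix an integer $d$ with $\alpha2^d\ge16$. Let $u^{[j]}$ be $u$ with the coordinates of index $i\ge2^{j+d}$ set to zero. Both $r_i$ and $N_i^{-1/2}$ are $O(i2^{-\alpha i})$. Their sums over these indices are therefore at most $2^{-8\cdot2^j}\le n^{-4}$. Applying Lemma 1(a) to one coordinate at a time, and using continuity, we get

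$$|m(u)-m(u^{[j]})|\le n^{-3},\qquad d_{TV}\big(\mu_u^{(n)},\mu_{u^{[j]}}^{(n)}\big)\le n^{-3}.\tag{6}$$

*Step 3: the parameters to be avoided.* Fix $\{m_n\}$. For the statement in probability, let

$$B_n=\big\{u:\ \mathbf P_{u^{[j]}}\{|m_n-m(u^{[j]})|<2K_ja_n\}>1/K_j\big\}.$$

For the statement in $L_1$, let

$$B_n=\big\{u:\ \mathbf E_{u^{[j]}}\{\min(1,|m_n-m(u^{[j]})|)\}<K_ja_n\big\}.$$

These sets are open, since the probability is lower semicontinuous in $u$ and the expectation is continuous. By (6) and $a_n\ge n^{-3}$, every $u\notin B_n$ satisfies, respectively,

$$\mathbf P_u\{|m_n-m(u)|<K_ja_n\}\le1/K_j+n^{-3}\quad\text{or}\quad\mathbf E_u\{|m_n-m(u)|\}\ge(K_j-2)a_n .$$

It is thus enough to find a $u$ that lies in only finitely many $B_n$.

We claim that in both cases

$$\mathbf P\{U\in B_n\mid U_i,\ i\ne k\}\le8K_j^2a_n/r_k.\tag{7}$$

In the first case this follows from Lemma 1(b) and Markov's inequality, as $nJ\le1$. In the second case $nJ\le k$, and $r_k\le1$ for large $k$. If two points of $B_n$ differ only in the $k^{th}$ coordinate, and by $\delta$, then Lemma 1(c) gives

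$$\delta e^{-k\delta^2/2}\le4K_ja_n/r_k .$$

Using $\delta\le1$, $K_j\le k$ and (5), we first obtain $\delta\le4Ck^2(\sqrt e/2)^k$. So $k\delta^2\le1$ for large $k$. The same inequality now gives $\delta\le4\sqrt e\,K_ja_n/r_k$. This bounds the diameter of each section of $B_n$ and proves (7).

*Step 4: avoiding them.* Let $F_j=\bigcup_{k\in I_j}\bigcup_{n\in I_k}B_n$ and $\eta=1/(4d)$. The set $F_j$ is open and depends only on the coordinates of index below $2^{j+d}$. By (7), there is a $j_0$ such that

$$\mathbf P\{U\in F_j\mid U_i,\ i<2^j\}\le8K_j^2\Lambda_j\le\eta\qquad(j\ge j_0).$$

Let $G_j$ be the complement of $\bigcup_{j_0\le i<j}F_i$, and let $\pi_j=\mathbf P\{U\in G_j\}$. Thus $\pi_j=1$ for $j\le j_0$. We show by induction that $\pi_{j+1}\ge(1-2\eta)\pi_j$. The set $G_{j-d+1}$ contains $G_j$ and depends only on the coordinates of index below $2^j$. Hence, for $j\ge j_0$,

$$\pi_j-\pi_{j+1}\le\mathbf P\{U\in F_j\cap G_{j-d+1}\}\le\eta\,\pi_{j-d+1}\le\eta(1-2\eta)^{-(d-1)}\pi_j\le2\eta\,\pi_j .$$

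The decreasing compact sets $G_j$ are therefore nonempty, and any point $u$ of their intersection has the required property. $\square$

For the converse we search for the fractional part of $m/\rho$, with a small $\rho$, using a pointer that moves across $[0,1]$. Each block of sample sizes inspects the neighborhood of the pointer. The pointer advances only after blocks in which the tail of $\mu$ is light enough for the inspection to be reliable. Its position is defined as an expectation under $\mu$, so the sample size at which the search succeeds is nonrandom.

PROOF OF THEOREM 3, NECESSITY. Assume that (4) fails.

*Step 1: the parameters.* If $p\ge2$, put $\vartheta_k=\min(1,\theta_k)$. If $p<2$, put $\vartheta_k=\min(1,\theta_k)/\lambda_j^3$ for $k\in I_j$, where the integers $1\le\lambda_j\le j$ tend to infinity so slowly that

$$\sum_j\Big(\sum_{k\in I_j}\vartheta_k^\gamma\Big)^{p+1}=\infty .$$

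This is possible because $\sum_{k\in I_j}\min(1,\theta_k)^\gamma\ge\min(1,T_j)$.

For $j\ge2$, delete from $I_j$ the indices with $\vartheta_k<2^{-4j}$. As $\gamma\ge1/2$, this reduces $\sum_{k\in I_j}\vartheta_k^\gamma$ by at most $2^{-j}$. For $p\ge2$, let $S_j$ be the remaining set. For $p<2$, let $S_j$ be its subset given by Lemma 5 with $w_k=\vartheta_k^\gamma$. Put $\tau_j=\sum_{k\in S_j}\vartheta_k^\gamma$.

For $p<2$ we then have $\sum\tau_j^{p+1}=\infty$. For $p\ge2$ there are a $\tau>0$ and an infinite set $\mathcal J$ with $\tau_j\ge\tau$ for $j\in\mathcal J$. In this case choose integers $1\le\lambda_j\le j$ that take every positive integer value infinitely often on $\mathcal J$.

Let $\rho_j=2^{-(1+3\alpha)2^{j-1}}$, and for $k\in S_j$ define

$$f_k=\frac{2\vartheta_k^\gamma}{\tau_j},\qquad r_k=\tau_j\vartheta_k^{1-\gamma}N_k^{-\alpha},\qquad s_k=N_kr_k,\qquad e_k=50\lambda_j^22^{-k}f_kr_k .$$

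If $S_j$ is nonempty, then $\sum_{S_j}f_k=2$. The logarithms of $\vartheta_k$, $\tau_j$, $\lambda_j$, $f_k$ and $2^k/N_k$ are all $O(j)$ in absolute value, uniformly in $k\in S_j$. Hence

$$r_k=2^{-\alpha k+O(j)},\qquad s_k=2^{(1-\alpha)k+O(j)},\qquad e_k=2^{-(1+\alpha)k+O(j)}.\tag{8}$$

Since $2^j\le k<2^{j+1}$ and $2\alpha<(1+3\alpha)/2<1+\alpha$, for all large $j$ we have

$$\rho_j\le r_k,\qquad 4\cdot2^{-3k}\le e_k\le\rho_jf_k.\tag{9}$$

We use only such $j$. For $n\in I_{k-1}$, monotonicity gives $a_n\ge2^{-k}A_k$, and so

$$e_k\le100\lambda_j^2(\vartheta_k/\theta_k)\,a_n\le\begin{cases}100\,a_n/\lambda_j,&p<2,\\ 100\lambda_j^2\,a_n,&p\ge2.\end{cases}\tag{10}$$

*Step 2: the pointer.* For $k\in S_j$, put

$$g_k(x)=\sum_{i\in S_j,\,i<k}f_i\big(1-N_i\psi(x/s_i)\big)\quad(p<2),\qquad g_k(x)=\sum_{i\in S_j,\,i<k}f_i\quad(p\ge2).$$

Nothing so far depends on the distribution. Now fix $\mu\in\mathcal D^p$, and let

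$$P_k=\mathbf Eg_k(X),\qquad h_k=N_k\mathbf E\psi(X/s_k),\qquad\xi_j=m/\rho_j-\lfloor m/\rho_j\rfloor .$$

Let $H=1$ for $p<2$, and $H=\max(1,\mathbf EX^2/\tau^2)$ for $p\ge2$. Call $k\in S_j$ *good* if

$$h_k\le H\quad\text{and}\quad|P_k-\xi_j|\le f_k .$$

If $p\ge2$, every $S_j$ with $j\in\mathcal J$ contains a good index. Indeed, $h_k\le\mathbf EX^2/\tau_j^2\le H$, and the intervals $[P_k,P_k+f_k]$ cover $[0,2]$.

If $p<2$, then $s_k=\tau_j(N_k\vartheta_k^\gamma)^{1/p}$ grows by a factor of at least $2^{1/p}$ from one element of $S_j$ to the next. By (8), for large $t$ the interval $[t,2t]$ contains values $s_k$ from at most two of the sets $S_j$. So Lemma 4(b) applies to all the $s_k$ together, and

$$\sum_j\tau_j^{p+1}\sum_{k\in S_j}f_kh_k=2\sum_j\sum_{k\in S_j}s_k^p\,\mathbf E\psi(X/s_k)<\infty .$$

Since $\sum\tau_j^{p+1}=\infty$, there are infinitely many nonempty $S_j$ with $\sum_{S_j}f_kh_k\le1$. For such a $j$, the partial sums of the numbers $f_k(1-h_k)$, $k\in S_j$, start at $0\le\xi_j$ and end at a value of at least $1>\xi_j$. Thus some $k\in S_j$ satisfies

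$$P_k\le\xi_j<P_k+f_k(1-h_k).$$

This forces $h_k<1$, so $k$ is good. Hence there are infinitely many good indices.

*Step 3: rough estimates.* For $k\in S_j$, let $\kappa=2^k/N_k$, which is $1$ or $k$. From the first $2^{k-1}$ observations form $2\kappa$ disjoint groups of size $M=\lfloor N_k/4\rfloor$. For large $k$, $M\ge N_k/5$. Let $\tilde m_k$ be the $\kappa^{th}$ smallest of the group averages of $X$, and let $\tilde P_k$ be the $\kappa^{th}$ smallest of the group averages of $g_k(X)$.

Suppose that $k$ is good. By Lemma 4(a), a group average of $X$ has expected distance at most $15Hr_k$ from $m$. For $p\ge2$, the function $g_k$ is constant. For $p<2$, $g_k(X)$ is a constant minus a variable $Y$ with $0\le Y\le L|X|$, where $L=\sum_{i\in S_j,\,i<k}f_i/r_i$. In this case $2\gamma-1=\alpha\gamma$, so

$$f_i/r_i=2\tau_j^{-2}(N_i\vartheta_i^\gamma)^\alpha .$$

By the choice of $S_j$, it follows that $L\le(f_k/r_k)/(2^\alpha-1)$. Lemma 4(a), applied to $Y/L$ if $L>0$, shows that a group average of $g_k(X)$ has expected distance at most $15f_k/(2^\alpha-1)$ from $P_k$.

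Thus, with a constant $C$ depending only on $p$ and $H$, the two kinds of group averages have expected distances at most $Cr_k$ from $m$ and $Cf_k$ from $\xi_j$. If the $\kappa^{th}$ smallest of $2\kappa$ numbers is outside an interval, then at least $\kappa$ of them are outside it. By Markov's inequality and the independence of the groups, the event

$$|\tilde m_k-m|\le\lambda_jr_k,\qquad|\tilde P_k-\xi_j|\le\lambda_jf_k\tag{11}$$

therefore fails with probability at most $2(4C/\lambda_j)^\kappa$.

*Step 4: rounding.* Given a mesh $\Delta>0$ and a radius $\sigma\ge\Delta$, let $Q=\lfloor4\sigma/\Delta\rfloor+1\le5\sigma/\Delta$. For $0\le i<Q$, let $\varphi_i(y)$ be the point of $\Delta(i+Q\mathbb Z)$ nearest to $y$, taking the smaller one in a tie. Since $\sigma+\Delta<Q\Delta/2$, for any real $z$ the map with $i\equiv\lfloor z/\Delta\rfloor\pmod Q$ satisfies

$$\varphi_i(y)=\Delta\lfloor z/\Delta\rfloor\quad\text{whenever }|y-z|\le\sigma.\tag{12}$$

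Consider all pairs $(\varphi,\varphi')$ of such maps, where $\varphi$ has mesh $\rho_j$ and radius $\lambda_jr_k$, and $\varphi'$ has mesh $e_k/\rho_j$ and radius $\lambda_jf_k$. These choices are allowed by (9). The number of pairs is at most

$$25\lambda_j^2r_kf_k/e_k=2^{k-1}=|I_{k-1}| .$$

Assign the pairs to distinct sample sizes $n\in I_{k-1}$. For the size $n$ assigned to $(\varphi,\varphi')$, let $m_n$ be

$$\varphi(\tilde m_k)+\rho_j\varphi'(\tilde P_k),$$

truncated to $[-n,n]$. At all unassigned sizes let $m_n=0$. These estimates do not depend on $\mu$.

*Step 5: conclusion.* Let $k\in S_j$ be good and large. By (12), there is an $n\in I_{k-1}$, determined by $m$, at which the untruncated estimate equals

$$\rho_j\lfloor m/\rho_j\rfloor+e_k\lfloor\rho_j\xi_j/e_k\rfloor$$

on the event (11). This number is within $e_k$ of $m$. As $|m|\le n$, truncation does not increase the error, so

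$$\mathbf P\{|m_n-m|>e_k\}\le2(4C/\lambda_j)^\kappa .\tag{13}$$

In the $L_1$ case, $\kappa=k$, and $|m_n-m|\le2^{k+1}$ always. If $\lambda_j\ge64C$, then (9) and (13) give

$$\mathbf E\{|m_n-m|\}\le e_k+2^{k+2}2^{-4k}\le2e_k .\tag{14}$$

For $p<2$, there are infinitely many good indices, and $\lambda_j\to\infty$. By (10), together with (13) or (14), the ratio $|m_n-m|/a_n$ tends to zero in probability or in $L_1$, respectively, along the corresponding sample sizes.

For $p\ge2$, fix an integer $\lambda\ge64C$ and use the infinitely many $j\in\mathcal J$ with $\lambda_j=\lambda$. For infinitely many $n$ we obtain, respectively,

$$\mathbf P\{|m_n-m|\le100\lambda^2a_n\}\ge7/8\quad\text{or}\quad\mathbf E\{|m_n-m|\}\le200\lambda^2a_n .$$

Since $\mu\in\mathcal D^p$ was arbitrary, $\{a_n\}$ is not a lower rate in the respective sense. $\square$
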